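# A Geometric-Mean Framework for Representative Subset Selection over Sliding Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study representative subset selection (RSS) over sliding windows under a $d$-knapsack constraint. With memory independent of the window size, the best published ratios for monotone submodular utilities are about $\frac13$ for a cardinality constraint and $\frac1{2+2d}$ for $d$ knapsacks. We obtain $\frac12-\varepsilon$ for two classes of explicitly given utilities: log-determinants of sums of positive semidefinite matrices, and dimensions of sums of subspaces. They include Gaussian information gain and coverage. The result holds for every fixed $d$ and $\varepsilon$ when each cost is at most a $\Theta(\varepsilon^3/d^5)$ fraction of its budget. Our algorithm, GeoWindow, is deterministic. Given bounds on the solution size $k$ and on the numerical range of the input, it stores $k$ times a polylogarithmic number of elements, independently of the window size and the dimension. The ratio $\frac12$ is optimal for both classes, even without expiration. The main idea is to compare old and recent solutions through their geometric means.**

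***Index Terms*—Data summarization; submodular maximization; sliding window; log-determinant; geodesic convexity**

## I. INTRODUCTION

Representative subset selection (RSS) summarizes a dataset by a few of its elements, chosen to maximize a submodular utility within given budgets [3]. In a stream, the summary should often contain only recent elements, as in the sliding window model [4]. Wang, Li, and Tan [1] formulated this task with $d$ knapsack constraints and evaluated it on two utilities, maximum coverage and a Gaussian log-determinant. For small costs, their KnapWindow framework achieves the ratio $\frac{1-\varepsilon}{1+d}$. Two gaps remain.

First, known methods pay for expiration in either memory or quality. The memory of KnapWindow grows with the window size $W$. Its successor removes this dependence but halves the ratio [2]. For a cardinality constraint, Chen et al. [5] obtain $\frac14-\varepsilon$. Epasto et al. [6] obtain $\frac13-\varepsilon$, or $\frac12-\varepsilon$ with memory polynomial in $W$. The sketches of [9] give better ratios for coverage, but their memory grows with the number of candidate sets.

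Second, the ratios of [1], [2] decay with $d$. In append-only streams, $\frac12$ is the optimal ratio for a cardinality constraint [3], [7], and it was recently attained for one knapsack [8].

**Our Contribution.** We close both gaps for log-determinant and rank utilities, which include the two utilities of [1]. For fixed $d$ and $\varepsilon$ and sufficiently small costs, GeoWindow returns a $(\frac12-\varepsilon)$-approximation for every window, with memory nearly linear in the solution size (Theorems 3 and 4). It reads the matrices or subspaces themselves, rather than only a value oracle. Beating $\frac12$ on either class requires memory linear in the window size for fixed $k$ (Theorem 5). The constants are large, and the contribution is theoretical.

The difficulty is that an old solution bounds the marginal gains of discarded elements but may expire, while a recent solution remains valid but bounds nothing about earlier elements. We replace each group of solutions by its *geometric mean*, which need not correspond to any set of elements. Convexity lets the mean of old solutions inherit their bounds. It also lets the mean of recent solutions be exchanged for an actual recent solution. Finally, uniform convexity forces two adjacent groups to have nearly the same mean, so a checkpoint between them can be deleted.

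Several ingredients have precedents. Rebuilding a summary from unaltered checkpoints also appears in sliding-window $k$-center [10], and equal thresholds for streams and windows were recently shown for Euclidean enclosing balls [11]. Our append-only routine combines thresholding [3], branching [12], and the quadratic potential of queueing control [13]. Its disjoint copies follow [14]. The convexity facts are known [15]–[19], and the midpoint argument is classical in Banach space theory [20].

## II. PROBLEM FORMULATION

**Data Streams.** Elements $v_1,v_2,\ldots$ arrive in arbitrary order and are read once. At time $t$, the active window is $A_t=\{v_{t'},\ldots,v_t\}$, where $t'=\max(1,t-W+1)$. The size $W$ may be specified at query time. Memory counts stored elements, including expired ones, and stored numbers. Arithmetic is exact.

**RSS over Sliding Windows.** Each element has a cost vector $c(v)\in[0,\delta]^d$. A set $S$ is *feasible* if $c(S)=\sum_{v\in S}c(v)\le\mathbf 1$ coordinatewise. Let $\mathrm{OPT}_t$ be the largest utility of a feasible subset of $A_t$.

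**Definition 1** (Log-determinant & Rank Utilities)**.** *For a log-determinant utility, each element carries a positive semidefinite $m\times m$ matrix $Z_v\preceq\Lambda I$, and*
$$f(S)=\ln\det(I+Z_S),\qquad Z_S=\sum_{v\in S}Z_v .$$
*For a rank utility, each element carries a subspace $Z_v$ of $\mathbb F^m$, over any field $\mathbb F$, and $f(S)=\dim Z_S$, where $Z_S$ is the sum of the subspaces.*

Both are monotone and submodular, with $f(\varnothing)=0$. We write $f(O|S)=f(O\cup S)-f(S)$. Coordinate subspaces give coverage. For a kernel $K$ with feature map $\psi$, taking $Z_v=\sigma^{-2}\psi(v)\psi(v)^\top$ gives $\ln\det(I+\sigma^{-2}K_S)$, the active set objective of [1], [3] up to scaling.

The algorithm knows $\Lambda$, a bound $k$ on the size of feasible sets, and an interval $[f_0,\Delta f_0]$ containing all nonzero singleton utilities. For a kernel with unit diagonal, $\Lambda=\sigma^{-2}$ and $\Delta=1$.

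Fix $\varepsilon\in(0,\frac12)$ and set
$$\alpha=\frac1{\lceil 13d/\varepsilon\rceil},\qquad \eta=\frac{\alpha^3}{96d},\qquad D=\frac{3d}{\eta}.$$
Throughout Section III we assume **small costs**: $\delta\le\eta/d=\Theta(\varepsilon^3/d^5)$.

## III. THE GEOWINDOW FRAMEWORK

**Overview.** We run one copy of the framework for each scale $V=2^if_0$, $0\le i\le\lceil\log_2(k\Delta)\rceil$. That copy ignores elements with $f(\{v\})>V$. Its checkpoints run an append-only routine, PriceStream, which bounds the marginal gains of the elements it has seen. When there are too many checkpoints, geometric means identify one to delete. A *bridge* then serves all windows that start in the resulting gap.

### A. The PriceStream Algorithm

PriceStream accepts any monotone submodular $g$ with $g(\varnothing)=0$ and singleton values at most $V$. Put $\lambda=4V/\alpha^2$. Let $Y$ consist of the vectors in $[0,\lambda\alpha]^d$ whose coordinates are multiples of $\lambda\eta$.

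The algorithm maintains a tree of *runs*. A run extends a base set greedily at a fixed price vector $y\in Y$. It occasionally records its current set as a *snapshot*, from which further runs branch. A snapshot has the depth of its run. Time here means position in the routine's own input.

**Algorithm 1** PriceStream

```
Input: utility g, scale V
Branching rule: when a snapshot S of depth i < D with g(S) ≤ V
  is taken, start a run of depth i+1 with base S for each y ∈ Y.
  A new run immediately takes its base as its first snapshot.
1: Take ∅ as a snapshot of depth 0 at time 0
2: for each arriving element v do
3:   for each unstopped run started before v, with set T, price y do
4:     if g(v|T) > y·c(v) then
5:       T ← T ∪ {v}
6:       if ‖c(T \ base)‖₁ ≥ η or g(T) > V then
7:         take snapshot T and stop the run
8:       else if g(T) ≥ g(last snapshot of the run) + αV/D then
9:         take snapshot T
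```

Theorems 1 and 2 give its guarantee and size.

**Theorem 1.** *Assume small costs. At any time and for any $b\in[0,1]^d$, one can compute a distribution over snapshots $S$ with $c(S)\le b+2\alpha\mathbf 1$ such that*
$$\mathbb E\,g(O|S)\le\mathbb E\,g(S)+2\alpha V \tag{1}$$
*for every set $O$ of processed elements with $c(O)\le b$ and $g(O)\le V$. In particular, for each such $O$, one of these snapshots satisfies $2g(S)\ge g(O)-2\alpha V$.*

*Proof.* Call a snapshot *admissible* if its cost is at most $b+2\alpha\mathbf 1$. An admissible snapshot of value above $V$ satisfies (1) by itself, so assume there is none.

*Certificates.* Let $S$ be a snapshot of a run with price $y$. Its *range* is the closed time interval from the start of the run to the last time before the run's next snapshot. If there is no next snapshot, the range ends at the stopping time, or at the present if the run has not stopped. Let $S^+$ be the run's set at the end of the range. Then
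$$g(S^+|S)\le\alpha V/D,\qquad g(v|S^+)\le y\cdot c(v)\quad\text{for all $v$ in the range.}$$
The first bound follows from Line 8, and the second from Line 4 and submodularity. The element at the starting time, if any, already belongs to the base.

The endpoints of all ranges cut the input into *segments*, so that each range is a union of segments. The *ancestry* of $S$ is the sequence $S_1\subseteq\cdots\subseteq S_r=S$ of snapshots at depths $1,\ldots,r$, each being the base of the next one's run. A *certificate* consists of an admissible $S$ and a price $y_\sigma$ for each segment $\sigma$. This price must be that of some $S_i$ whose range contains $\sigma$.

Given a certificate, put $J=\bigcup_iS_i^+$. Since $r\le D$, submodularity gives
$$g(O|S)\le g(J|S)+\sum_{v\in O}g(v|J)\le\alpha V+\sum_\sigma y_\sigma\cdot c(O\cap\sigma). \tag{2}$$

We claim that for all nonnegative vectors $z_\sigma$ with $\sum_\sigma z_\sigma\le b$, some certificate satisfies
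$$\sum_\sigma y_\sigma\cdot z_\sigma\le g(S)+\alpha V. \tag{3}$$
There are finitely many certificates. By the minimax theorem, one distribution over them then satisfies (3) in expectation for all such $(z_\sigma)$. It is found by a linear program on stored data, and (2) yields (1).

*A walk proving the claim.* Split each $z_\sigma$ into one or more equal *pieces* of $\ell_1$-norm at most $\eta$. Date them by a time in $\sigma$, and sort all pieces by date. We walk down the tree from $S_0=\varnothing$ and pay for the pieces in order.

After $i$ stages, let $X_i$ be the sum of the paid pieces, let $\beta_i$ be the total payment, and put $q_i=c(S_i)-X_i$. We maintain that no unpaid piece is dated before $S_i$ was taken.

In stage $i+1$, round the positive part $\lambda(q_i)_+$ down to multiples of $\lambda\eta$, obtaining $y$. Enter the run with base $S_i$ and price $y$. Consider the unpaid pieces dated no later than its stopping time, or all unpaid pieces if it has not stopped.

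- If their total norm is below $\eta$, pay for all of them at price $y$. Let $S_{i+1}$ be the run's last snapshot. If the run has not stopped, the walk ends.
- Otherwise, pay at price $y$ for their shortest prefix of total norm at least $\eta$. Let $S_{i+1}$ be the run's last snapshot taken no later than the date of the last paid piece.

In both cases the invariant persists, and the newly paid pieces lie in the range of $S_{i+1}$. Both $c(S_{i+1}\setminus S_i)$ and $X_{i+1}-X_i$ are nonnegative with $\ell_1$-norm at most $2\eta$. Hence $u=q_{i+1}-q_i$ satisfies $\|u\|_1\le4\eta$ and $\|u\|_2^2\le8\eta^2$.

Let $\Phi(q)=\frac\lambda2\|q_+\|_2^2$. Its gradient $\lambda q_+$ is $\lambda$-Lipschitz, so
$$\Phi(q_{i+1})-\Phi(q_i)\le\lambda(q_i)_+\cdot u+4\lambda\eta^2\le y\cdot u+8\lambda\eta^2 .$$
By Line 4, $y\cdot u\le g(S_{i+1})-g(S_i)-(\beta_{i+1}-\beta_i)$. Since $8\lambda\eta^2D=\alpha V$, summing gives, for $i\le D$,
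$$\Phi(q_i)+\beta_i\le g(S_i)+\alpha V. \tag{4}$$

We check inductively that each required run exists. Suppose $g(S_i)\le V$ and the walk has not ended. By (4), $\Phi(q_i)\le2V$. Thus $q_i\le\alpha\mathbf 1$ and $y\in Y$. Every preceding stage increased $\|c(S)\|_1+\|X\|_1$ by at least $\eta$, so $i\eta\le(2+\alpha)d$ and $i<D$. The run therefore exists. Moreover, $c(S_{i+1})\le b+(\alpha+2\eta)\mathbf 1$, so $S_{i+1}$ is admissible and $g(S_{i+1})\le V$.

The walk thus ends within $D$ stages with all pieces paid. For each segment, choose the price that was cheapest for its pieces. Then (4) implies (3). ∎

**Theorem 2.** *PriceStream has at most $C_1=2^{\mathrm{poly}(d/\varepsilon)}$ snapshots, each of value at most $2V$. It stores at most $C_1k$ elements. The size of the linear program in Theorem 1 is bounded in terms of $d$ and $\varepsilon$.*

*Proof.* A run has at most $2+D/\alpha$ snapshots, each with at most $|Y|\le(1+\alpha/\eta)^d$ children. The depth is at most $D$. A run adds a set of $\ell_1$-cost at most $2\eta$, hence at most $k$ elements. It stops as soon as its value exceeds $V$, and one element adds at most $V$. The numbers of segments and certificates are bounded in terms of the number of snapshots. ∎

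### B. Geometric Means of Solutions

We embed feasible sets into a space of *states*. A set $S$ gives a state $P_S$, and $\varphi_O(P)$ is the utility of adding a set $O$ to a state $P$. Define the value of a state and the gain over it by
$$w(P)=\varphi_\varnothing(P),\qquad a_O(P)=\varphi_O(P)-w(P).$$
We also define a weighted mean $P\#_\theta Q$, a distance $\rho$, a potential $\Psi$, and an exponent $p\in(1,2]$.

**Log-determinant utilities.** Let $B=\ln(16+k\Lambda)$ and $p=1+1/\ln B$. States are symmetric matrices with $I\preceq P\preceq e^BI$. Put
$$P_S=I+Z_S,\qquad \varphi_O(P)=\ln\det(P+Z_O).$$
Any two positive definite matrices can be written as $P=RR^\top$ and $Q=Re^HR^\top$ with $H$ diagonal. With $\|\cdot\|_p$ the Schatten norm, define
$$P\#_\theta Q=Re^{\theta H}R^\top,\qquad \rho(P,Q)=\|H\|_p,\qquad \Psi(P)=\rho(I,P)^2 .$$
The distance depends only on the eigenvalues of $P^{-1}Q$, so it is invariant under congruence.

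**Rank utilities.** Let $p=2$. A state is a family of subspaces $P_\tau=\mathrm{span}\{e_i:u_i\ge\tau\}$, $0<\tau\le1$, given by some basis $(e_i)$ and weights $u\in[0,1]^m$. The state $P_S$ is the constant family $Z_S$. Put
$$\varphi_O(P)=\int_0^1\dim(P_\tau+Z_O)\,d\tau,\qquad \Psi(P)=\int_0^12\tau\dim P_\tau\,d\tau=\|u\|_2^2 .$$
Any two chains of subspaces have a common adapted basis. Choose one for $P$ and $Q$, with weights $u$ and $u'$. The state $P\#_\theta Q$ has weights $(1-\theta)u+\theta u'$, and $\rho(P,Q)=\|u-u'\|_2$.

**Lemma 1.** *In both settings, the following hold for all states $P,Q$ and all sets $O$.*

*(a) For $\theta\in[0,1]$, $P\#_\theta Q$ is a state. Along this path, $w$ is affine and $\varphi_O$ is convex.*

*(b) $|a_O(P)-a_O(Q)|\le f(O)^{1-1/p}\rho(P,Q)$.*

*(c) $0\le\Psi(P)\le(e\,w(P))^{2/p}$, and*
$$\Psi(P\#_{1/2}Q)\le\tfrac12\Psi(P)+\tfrac12\Psi(Q)-\tfrac{p-1}4\rho(P,Q)^2 .$$

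*(d) If $O$ is the disjoint union of $O_1$ and $O_2$, then $f(O)\le a_{O_1}(P)+\varphi_{O_2}(P)$.*

*(e) If $S$ is feasible and disjoint from $O$, then $\varphi_O(P_S)=f(O\cup S)$. If a random feasible set $S$ contains each element with probability at most $\alpha$, then $\mathbb E\,\varphi_O(P_S)\le\mathbb E f(O\cup S)+\alpha f(O)$.*

*Proof for log-determinant utilities.* Note that $a_O(P)=\ln\det(I+Z_O^{1/2}P^{-1}Z_O^{1/2})$ is nonincreasing on positive definite $P$.

(a) Convexity of the scalar exponential gives
$$P\#_\theta Q\preceq(1-\theta)P+\theta Q,\qquad (P\#_\theta Q)^{-1}\preceq(1-\theta)P^{-1}+\theta Q^{-1}.$$
Hence the mean is a state. Its value is $w(P)+\theta\operatorname{tr}H$. With $X=R^{-1}Z_OR^{-\top}$, expansion in principal minors gives
$$\varphi_O(P\#_\theta Q)=w(P)+\ln\sum_{J\subseteq[m]}\det(X_{J,J})\exp\Big(\theta\sum_{i\notin J}H_{ii}\Big).$$
The minors are nonnegative, so this is convex in $\theta$.

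(b) Put $N=e^{-\theta H/2}Xe^{-\theta H/2}$ and $G=N(I+N)^{-1}$. The derivative of $a_O(P\#_\theta Q)$ is $-\operatorname{tr}(HG)$. We have $0\preceq G\preceq I$ and
$$\operatorname{tr}G\le\ln\det(I+N)=a_O(P\#_\theta Q)\le f(O).$$
Thus $\|G\|_{p/(p-1)}\le f(O)^{1-1/p}$. Apply Hölder's inequality and integrate.

(c) The eigenvalues of $\ln P$ lie in $[0,B]$ and sum to $w(P)$. Their $p$-th powers therefore sum to at most $B^{p-1}w(P)=e\,w(P)$.

For the midpoint we use two published inequalities, valid for symmetric matrices $E,F$ and $1\le p\le2$. The first is the exponential metric increasing property [15], and the second is due to Ball, Carlen, and Lieb [16]:
$$\rho(e^E,e^F)\ge\|E-F\|_p,$$
$$\tfrac12\|E+F\|_p^2+\tfrac12\|E-F\|_p^2\ge\|E\|_p^2+(p-1)\|F\|_p^2 .$$
Congruence by $e^{-H/4}R^{-1}$ sends $P$, $Q$, and their midpoint to $e^{-H/2}$, $e^{H/2}$, and $I$. It sends $I$ to some $e^E$. Hence $\Psi(P)\ge\|E+H/2\|_p^2$, $\Psi(Q)\ge\|E-H/2\|_p^2$, and $\Psi(P\#_{1/2}Q)=\|E\|_p^2$. Take $F=H/2$.

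(d) We have $f(O)\le\varphi_O(P)=\varphi_{O_2}(P)+a_{O_1}(P+Z_{O_2})\le\varphi_{O_2}(P)+a_{O_1}(P)$.

(e) The first statement is immediate. In general, $Z_O+Z_S=Z_{O\cup S}+Z_{O\cap S}$, so
$$\varphi_O(P_S)-f(O\cup S)\le\operatorname{tr}\big((I+Z_O)^{-1}Z_{O\cap S}\big).$$
The expectation of the right side is at most $\alpha\operatorname{tr}((I+Z_O)^{-1}Z_O)\le\alpha f(O)$.

*Proof for rank utilities.* Work in the common basis and write $E_J=\mathrm{span}\{e_i:i\in J\}$. Then $w=\sum_iu_i$, and $\varphi_O$ is the Lovász extension of the submodular function $J\mapsto\dim(E_J+Z_O)$. It is therefore convex [19], which proves (a).

The function $f(O)-a_O$ is the Lovász extension of $J\mapsto\dim(E_J\cap Z_O)$. It is continuous and piecewise linear, and its gradients are $0/1$ vectors with at most $f(O)$ ones. This proves (b). Part (c) follows from $u_i^2\le u_i$ and the parallelogram law. For (d), integrate
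$$\dim Z_O\le\dim(P_\tau+Z_{O_1})+\dim(P_\tau+Z_{O_2})-\dim P_\tau .$$
For (e), $\varphi_O(P_S)=f(O\cup S)$ always holds. ∎

**Definition 2** (Proxy)**.** *A state $P$ is a proxy of a distribution over feasible sets $S$ if $w(P)=\mathbb Ef(S)$ and $\varphi_O(P)\le\mathbb E\,\varphi_O(P_S)$ for every $O$, including sets of future elements.*

By Lemma 1(a), if $P$ and $Q$ are proxies of $\pi$ and $\pi'$, then $P\#_\theta Q$ is a proxy of $(1-\theta)\pi+\theta\pi'$. Repeated means thus give a proxy of any finitely supported distribution.

One cannot simply compare average gains over old and recent sets. In the space of real functions on $\{0,1\}^n$, let $Z_j$ consist of the functions supported on points with bit $j$ equal to $1$. For $i<n$, let $X_i$ consist of those invariant under simultaneously flipping all bits after $i$. The rank gain of $X_i$ is $2^{n-2}$ over every $Z_j$ with $j\le i$, but $2^{n-1}$ over every later $Z_j$. This discrepancy occurs at every cut, however long the sequence is.

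### C. The GeoWindow Algorithm

A *checkpoint* $x$ consists of $1/\alpha$ PriceStream instances for $f$, processing elements from $v_x$ onward. Each element is offered to these instances in order until one stores it.

Let $\mathcal B$ be the set of vectors in $[0,1-2\alpha]^d$ whose coordinates are multiples of $\alpha$. For $b\in\mathcal B$, let $\pi_{x,b}$ be the average of the instances' distributions from Theorem 1. It has three properties:

- **(C1)** Its sets have cost at most $b+2\alpha\mathbf 1\le\mathbf 1$ and value at most $2V$.
- **(C2)** It includes each element with probability at most $\alpha$, since the instances store disjoint sets.
- **(C3)** It satisfies (1) for every $O$ with $c(O)\le b$ and $f(O)\le V$ whose elements were all received but not stored by $x$. Every instance has processed such an $O$.

Put $h=\lfloor136|\mathcal B|/((p-1)\alpha^2)\rfloor+1$. Given $2^h$ checkpoints, place them in time order at the leaves of a complete binary tree. A leaf $x$ holds a proxy $P_b$ of $\pi_{x,b}$ for each $b\in\mathcal B$. An internal node holds, for each $b$, the midpoint of its children's states. This is a proxy of the average of the distributions below the node.

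Two siblings with states $(P_b)$ and $(Q_b)$ are *close* if, for every $b$,
$$\rho(P_b,Q_b)\le\alpha V^{1/p}\quad\text{and}\quad|w(P_b)-w(Q_b)|\le\alpha V. \tag{5}$$

**Lemma 2.** *Some two siblings are close.*

*Proof.* Give a node the potential
$$\sum_{b\in\mathcal B}\left(\frac{\Psi(P_b)}{V^{2/p}}+\frac{w(P_b)^2}{V^2}\right).$$
By (C1) and Lemma 1(c), it lies in $[0,34|\mathcal B|]$. By Lemma 1(a) and (c), each term at a parent is at most its average over the children. If the children are not close, some term is smaller by at least $(p-1)\alpha^2/4$. If no siblings were close, the root's potential would be at most $34|\mathcal B|-h(p-1)\alpha^2/4<0$. ∎

For close siblings, call the checkpoints below the left one *early* and those below the right one *late*. Their bridge stores:

- the set $\mathcal R$ of all elements currently stored by the early checkpoints;
- the family $\mathcal L$ of all sets in the supports of the late checkpoints' distributions;
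- for each $L\in\mathcal L$, a new PriceStream instance $\mathcal H_L$ for the utility $f(\cdot|L)$.

A bridge owns copies of these data. Its query procedure replays older elements, following the post-processing idea of [1], but needs only those in $\mathcal R$.

**Algorithm 2** GeoWindow at scale $V$

```
 1: for t ← 1, 2, ... do
 2:   Create a checkpoint at t
 3:   if f({v_t}) ≤ V then feed v_t to all checkpoints and all H_L
 4:   if there are s = 2^(h+1) checkpoints x_1 < ... < x_s then
 5:     Build the tree on x_1, x_3, ..., x_(s-1); find close siblings
 6:     Let x_j be the checkpoint between the early and late ones
 7:     Delete x_j and any bridges of its two adjacent gaps
 8:     Build the siblings' bridge for the gap (x_(j-1), x_(j+1))
    // query for a window starting at t'
 9: if t' is a checkpoint then
10:   the candidates are the snapshots of its first instance
11: else, in the bridge whose gap contains t', for each L do
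12:   feed the active elements of R to a temporary copy of H_L
13:   add L ∪ T to the candidates for each snapshot T of the copy
14: return the best feasible candidate, or ∅ if there is none
```

Line 7 never deletes the first or last checkpoint. Hence every $t'\le t$ is a checkpoint or lies in a gap with a bridge. The final solution $S_t$ is the best answer over all scales. Theorems 3 and 4 give its quality and cost.

**Theorem 3.** *For a log-determinant or rank utility with small costs, GeoWindow returns, for every $t$ and $W$, a feasible $S_t\subseteq A_t$ with $f(S_t)\ge(\frac12-\varepsilon)\mathrm{OPT}_t$.*

*Proof.* All candidates are active. In particular, when a bridge is used, its late checkpoints and its creation time come after $t'$, and Line 12 replays only active elements.

Assume $\mathrm{OPT}_t>0$ and take a scale with $\mathrm{OPT}_t\le V\le2\,\mathrm{OPT}_t$. No active element is ignored at this scale.

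*Creating slack.* Start with an optimal set $O$ and treat the knapsacks in turn. If $c_j(O)>1-5\alpha$, greedily form disjoint groups whose $j$-th costs lie in $[5\alpha,6\alpha]$. As $\delta\le\alpha\le\frac1{20}$, there are at least $1/(12\alpha)$ groups. By submodularity, the losses from deleting the individual groups sum to at most $f(O)$. Delete a group of least loss. In the end,
$$c(O)\le(1-5\alpha)\mathbf 1,\qquad f(O)\ge(1-12d\alpha)\mathrm{OPT}_t .$$
It suffices to find a feasible candidate $S$ with
$$2f(S)\ge f(O)-7\alpha V, \tag{6}$$
because the right side is at least $(1-26d\alpha)\mathrm{OPT}_t\ge(1-2\varepsilon)\mathrm{OPT}_t$. If $t'$ is a checkpoint, Theorem 1 with $b=c(O)$ gives (6).

*Using a bridge.* Otherwise, let $t_0$ be the creation time of the bridge. Let $O_1$ consist of the elements of $O\setminus\mathcal R$ that arrived by time $t_0$, and let $O_2=O\setminus O_1$. Round $c(O_1)$ up to multiples of $\alpha$, obtaining $b\in\mathcal B$.

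Let $E$ and $L$ be random sets drawn from the early and late average distributions for $b$ at time $t_0$. Let $P$ and $Q$ be their proxies in (5).

Every early checkpoint precedes $t'$, so by time $t_0$ it had received all of $O_1$ and stored none of it. The proxy property, Lemma 1(e), and (C3) give
$$a_{O_1}(P)\le\mathbb Ef(O_1|E)\le\mathbb Ef(E)+2\alpha V=w(P)+2\alpha V .$$
Lemma 1(b) and (5) transfer this bound to the late proxy:
$$a_{O_1}(Q)\le a_{O_1}(P)+\alpha V\le w(Q)+4\alpha V=\mathbb Ef(L)+4\alpha V .$$
The proxy property, (C2), and Lemma 1(e) also give
$$\varphi_{O_2}(Q)\le\mathbb Ef(O_2\cup L)+\alpha V .$$
Adding the last two bounds and applying Lemma 1(d), we obtain
$$f(O)\le\mathbb E\big[2f(L)+f(O_2|L)\big]+5\alpha V. \tag{7}$$

Fix $L\in\mathcal L$ in the support of this distribution for which the bracket is at least its expectation. After Line 12, the copy of $\mathcal H_L$ has processed all of $O_2$. By Theorem 1, it has a snapshot $T$ with
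$$c(T)\le c(O_2)+2\alpha\mathbf 1,\qquad 2f(T|L)\ge f(O_2|L)-2\alpha V .$$
By (C1), $c(L)\le c(O_1)+3\alpha\mathbf 1$. Thus $L\cup T$ is feasible, and by (7) it satisfies (6). ∎

Bridges are built only from checkpoints, never from other bridges. This is why errors do not accumulate over repeated deletions.

**Theorem 4.** *There is a constant $C=C(d,\varepsilon)$ such that, with small costs, GeoWindow stores at most*
$$C\,k\,\log(2k\Delta)\,\ln^{C}(16+k\Lambda)$$
*elements and numbers for log-determinant utilities, and at most $C\,k\log(2k\Delta)$ for rank utilities. The number of linear-algebra operations per update or query, and their temporary workspace, are polynomial in this bound and $m$.*

*Proof.* At each scale there are at most $2^{h+1}$ checkpoints and as many bridges. By Theorem 2, a checkpoint uses $O_{d,\varepsilon}(k)$ memory and a bridge uses $O_{d,\varepsilon}(2^hk)$. The total is $O_{d,\varepsilon}(4^hk\log(2k\Delta))$. Since $|\mathcal B|\le\alpha^{-d}$, we have $h=O(\alpha^{-d-2}\ln B)$ for log-determinants and $h=O(\alpha^{-d-2})$ for ranks.

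At each scale, an update performs one test per run. It also solves $O_{d,\varepsilon}(2^h)$ constant-size linear programs and computes $O_{d,\varepsilon}(2^h)$ means. A mean requires a simultaneous diagonalization or a common adapted basis. A query replays stored elements. ∎

For a kernel utility, all states involved act as the identity outside the span of the stored feature vectors. Kernel evaluations therefore suffice, and $m$ can be replaced by the number of stored elements.

## IV. OPTIMALITY

Feldman et al. [7] proved the $\frac12$ barrier with oracle access to the utility. Since GeoWindow reads the data themselves, we give a version of their hidden-element argument for explicit input.

**Theorem 5.** *Fix $\varepsilon\in(0,\frac12)$, a sufficiently large $k$, and $n=kN$ with $N\ge10k$. Let $d=1$, all costs equal $1/k$, and $W=n$. A one-pass algorithm that outputs the positions of a $(\frac12+\varepsilon)$-approximate solution with probability at least $\frac23$ needs $\Omega(n/k^3)$ bits. This holds for rank utilities, and for log-determinant utilities with diagonal matrices and $\Lambda=k^{2/\varepsilon}$. In both cases $\Delta\le m=O(k\varepsilon^{-2}\log n)$.*

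*Proof.* We first use coverage. Let $u_r=\sqrt{1-r/k}$. Give each of $m$ points an independent level in $[k]$ that exceeds $r$ with probability $u_r$. Let $U_r$ be the set of points of level $r$.

For $r=1,\ldots,k$, block $r$ consists of $N$ independent *decoys*, drawn from the conditional law of $U_r$ given $U_1,\ldots,U_{r-1}$. We then plant $U_r$ by overwriting a uniformly random position $J_r$. The planted sets cover all $m$ points.

*Decoys cover about half.* Fix at most $k$ decoys, with $z_i$ from block $i$, and put $\ell_i=\ln(u_{i-1}/u_i)$ for $i<k$. Using $e^{-x}\ge u(1-\ln u-x)$, a point is missed with probability at least
$$\sum_{r<k}(u_{r-1}-u_r)e^{-\sum_{i\le r}z_i\ell_i}\ \ge\ \sum_{r<k}(u_{r-1}-u_r)u_r\Big(1-\ln u_r-\sum_{i\le r}z_i\ell_i\Big).$$
The part not involving $z$ tends to $\int_0^1u(1-\ln u)\,du=\frac34$ as $k$ grows. Since $(u_{r-1}-u_r)u_r\le\frac1{2k}$ and $\ell_i\le\frac1{2(k-i)}$, each decoy subtracts at most $\frac1{4k}$. The probability is thus at least $\frac12-o(1)$.

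Points are independent. For a suitable $m=O(k\varepsilon^{-2}\log n)$, Hoeffding's inequality and a union bound show that, with probability at least $0.9$, no $k$ decoys cover more than $(\frac12+\frac\varepsilon2)m$ points.

*Planted sets are missed.* Fix the coins of an algorithm with $s$ bits. In hybrid $r$, planting is performed only in blocks after $r$. Let $M_r$ be the memory after block $r$, and let $G=(U_1,\ldots,U_{r-1},M_{r-1})$.

In hybrid $r-1$, conditionally on $G$, the sets $Y_1,\ldots,Y_N$ of block $r$ are independent, identically distributed, and independent of $J_r$. Also $U_r=Y_{J_r}$. Hence
$$I(M_r;J_r,U_r\mid G)=\frac1N\sum_iI(M_r;Y_i\mid G)\le\frac sN .$$
In hybrid $r$, the variables $M_r$ and $(J_r,U_r)$ have the same conditional marginals but are conditionally independent. The rest of the execution is generated identically in both hybrids. By Pinsker's inequality, their joint laws of the output and $(J_1,\ldots,J_k)$ differ by at most $\sqrt{s/N}$ in total variation.

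In hybrid $k$, the output contains some position $(r,J_r)$ with probability at most $k/N$. On the actual input, it therefore covers more than $(\frac12+\frac\varepsilon2)m$ points with probability at most $0.1+k/N+k\sqrt{s/N}$. Success requires $s=\Omega(N/k^2)$.

Coverage is a rank utility. For log-determinants, represent a set by $\Lambda$ times its diagonal indicator matrix. Each covered point contributes between $\ln(1+\Lambda)$ and $\ln(1+k\Lambda)\le(1+\frac\varepsilon2)\ln(1+\Lambda)$. The claim follows because $(\frac12+\frac\varepsilon2)(1+\frac\varepsilon2)<\frac12+\varepsilon$. ∎

## V. CONCLUSION

For explicit log-determinant and rank utilities with small costs, the optimal small-memory ratio of RSS over sliding windows is $\frac12$ under any fixed number of knapsacks. It is the same as for append-only streams under a cardinality constraint. GeoWindow approaches it by transferring marginal-gain bounds from old solutions to recent ones through geometric means.

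The result does not cover arbitrary submodular value oracles or large costs. The lower bound uses matrices of high rank, so we do not claim that $\frac12$ is optimal for the rank-one kernel objective alone. Any monotone submodular utility with a state space satisfying Lemma 1 inherits Theorem 3, and we do not know whether the Shannon entropy of arbitrary random variables has one with a comparable exponent $p$.
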